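# THE CRITICAL FIDELITY WEIGHT OF MULTICHANNEL TVL1 DEBLURRING AND A VECTOR-VALUED LEIGHTON–SHOR THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the fidelity weight of the multichannel TVL1 model of Yang, Zhang and Yin can be before the model must fit the noise. An $n\times n$ image with $m$ channels is blurred, and each entry is independently replaced by salt-and-pepper noise with probability $1-\varepsilon$. We assume a blur of bounded width and norm with well-conditioned channel mixing, a noise level bounded away from zero, $m=O(1/\varepsilon)$, and $\varepsilon\ge\sqrt m\,(\log n)/n$. With probability tending to one, the reciprocal of the critical weight has order
$$\sqrt{m\log(1/\varepsilon)}+(\log(1/\varepsilon))^{3/4}+\sqrt{\log n},$$
and we find the exact constant when the first term dominates. Above the critical weight, every solution misses at least one impulse, whatever the image and the penalty parameters. Below it, solutions of the TVL1 model obey an error bound. The main step is a vector-valued Leighton–Shor theorem: the expected dual total variation norm of $m$-channel Gaussian white noise has order $\sqrt{m\log n}+(\log n)^{3/4}$, uniformly in $m$.

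**Key words.** impulsive noise, cross-channel blur, multichannel total variation, regularization parameter, minimax matching

**AMS subject classifications.** 68U10, 65J22, 60G15, 60D05

## 1. Introduction

We study the restoration of an image $\bar u:\mathbb T\to\mathbb R^m$ on the periodic grid $\mathbb T=(\mathbb Z/n\mathbb Z)^2$. A cross-channel blur $K$ and its mixing matrix $A$ are given by
$$(Ku)(x)=\sum_yK_yu(x-y),\qquad A=\sum_yK_y,\qquad K_y\in\mathbb R^{m\times m}.$$
We call $\bar u$ *admissible* if all entries of $K\bar u$ lie in $(0,1)$. Independently for each of the $mn^2$ entries $i$, the observation $f_i$ equals $(K\bar u)_i$ with probability $\varepsilon$, and equals $0$ or $1$ with probability $(1-\varepsilon)/2$ each.

Let $Du(x)\in\mathbb R^{2\times m}$ contain the forward differences of $u$ at $x$. Write $|\cdot|$ for the Euclidean or Frobenius norm, and put $\mathrm{TV}(u)=\sum_x|Du(x)|$. Yang, Zhang and Yin [17] treat the model
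$$\min_u\ \mathrm{TV}(u)+\mu\|Ku-f\|_1\tag{1.1}$$
by alternating minimization of
$$\min_{w,z,u}\ \sum_x\Big(|w(x)|+\frac\beta2|w(x)-Du(x)|^2\Big)+\mu\Big(\|z\|_1+\frac\gamma2\|z-(Ku-f)\|_2^2\Big).\tag{1.2}$$
They prove convergence to a solution of (1.2) and report restorations at noise levels up to 60%. Their weight $\mu$ is tuned by experiment, and it falls as the noise level rises.

The subject of this paper is how far it has to fall. There is a critical weight $\mu_c$, depending on the blur and the noise pattern but not on the image, above which some impulse is always fitted. No choice of $\beta$ and $\gamma$ prevents this. Put
$$L=\log(1/\varepsilon),\qquad \Lambda=\sqrt{mL}+L^{3/4}+\sqrt{\log n}.$$
We prove that $\mu_c\asymp1/\Lambda$ with probability tending to one under the following assumption, in which $m$, $\varepsilon$ and $K$ may vary with $n$.

**Assumption 1.** For a fixed $\kappa\ge2$,

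- (a) $K_y=0$ for $|y|>\kappa$, $\ \sum_y\|K_y\|\le\kappa$, and $\|A^{-1}\|\le\kappa$, where $\|\cdot\|$ is the operator norm;
- (b) $\sqrt m\,(\log n)/n\le\varepsilon\le\min\{1-1/\kappa,\ \kappa/m\}$.

This covers any fixed number of channels, fixed noise level in $(0,1)$, and fixed blur with invertible $A$, such as the blur in [17, (4.2)]. It also lets the noise level approach 100% while the number of channels grows.

**1.1. Impulsive noise and dual norms.** Nikolova [13] analyzed the removal of impulses by nonsmooth fidelity terms, and Chan and Esedoglu [6] studied how the TVL1 weight selects features by scale. At a corrupted entry, the derivative of the fidelity term is a random sign. Whether total variation can balance these signs is governed by the multichannel form of Meyer's $G$-norm [12]:
$$\|X\|_*=\max\Big\{\langle X,u\rangle:\mathrm{TV}(u)\le1,\ \sum_xu(x)=0\Big\}=\min\big\{\|q\|_\infty:D^\top q=X-\operatorname{mean}X\big\}.\tag{1.3}$$
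Here $q:\mathbb T\to\mathbb R^{2\times m}$ is called a *flow*, $\|q\|_\infty=\max_x|q(x)|$, and the mean is taken in each channel.

**1.2. Matching theorems.** For scalar Gaussian white noise $g$, one has $\mathbb E\|g\|_*\asymp(\log n)^{3/4}$. This is the Gaussian form of the minimax matching theorem of Leighton and Shor [11]; see Talagrand [16] and Ding and Wirth [9]. Leading-order asymptotics for closely related scalar problems are studied in [7, 8, 14]. If the maximum in (1.3) is replaced by an average, the order becomes $\sqrt{\log n}$, as in the theorem of Ajtai, Komlós and Tusnády [1]; see [2, 3] for exact asymptotics.

The scalar upper bound reduces functions to sets by the coarea formula, which is not available for multichannel total variation. Applying the scalar theorem to each channel gives $O(\sqrt m(\log n)^{3/4})$. The gradient flow obtained from Poisson's equation, as in [2], gives $O(\sqrt{m\log n}+\log n)$. We know of no better earlier bound. At $m\asymp\sqrt{\log n}$ both give $O(\log n)$.

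**1.3. Contributions.** For every periodic cross-channel convolution $K$ and $m$-channel Gaussian white noise $g$, we prove
$$\sigma(K)-C\|K\|\le\mathbb E\|K^\top g\|_*\le\sigma(K)+C\|K\|(\log n)^{3/4}.\tag{1.4}$$
Here $\sigma(K)$ is the explicit root mean square size of the gradient flow, and $C$ is universal. In particular, $\sqrt{\log n}$ independent channels together have the same order of dual norm as a single channel. For $m\gg\sqrt{\log n}$, we get $\mathbb E\|g\|_*\sim\sqrt{m\log n/(2\pi)}$.

We then prove $\mu_c\asymp1/\Lambda$ under Assumption 1. When $\sqrt{mL}$ dominates $\Lambda$, we obtain $\mu_c\sim\sqrt{2\pi/L}\,/\|A\|_F$.

To prove (1.4), we build a flow from coarse to fine scales and keep each new layer almost orthogonal, pixel by pixel, to the flow already built. That flow is a $2\times m$ matrix at each pixel, so its rank is at most two. Hence only two combinations of channels need a nonlinear correction, however large $m$ is. The scalar theorem supplies this correction after an area-preserving change of variables.

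Several ingredients have precedents. Nonlinear constructions of bounded flows across frequency bands go back to Bourgain and Brezis [5]. A filtration in scale is used for scalar noise in [3]. Anisotropic rescaling of white noise and Orlicz norms are used in [14].

**1.4. Organization.** Section 2 collects the tools and defines $\mu_c$. Section 3 proves (1.4). Section 4 determines $\mu_c$ and draws a consequence for resolution. Section 5 contains concluding remarks.

## 2. Preliminaries and optimality

**2.1. Notation and known results.** The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ run over all entries. We write $D_iu(x)=u(x+e_i)-u(x)$ and $\Delta=D^\top D$, and we let $\Delta^{-1}$ vanish on constants.

Frequencies $\omega$ range over $(2\pi/n)\mathbb Z^2\cap(-\pi,\pi]^2$. The symbol of $\Delta$ is $\lambda(\omega)=4\sin^2(\omega_1/2)+4\sin^2(\omega_2/2)\asymp|\omega|^2$. For $0<t\le1$, at most $Cn^2t^2$ frequencies satisfy $0<|\omega|\le t$, and comparison with integrals gives
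$$\frac1{n^2}\sum_{|\omega|\ge t}\frac1{\lambda(\omega)}=\frac{\log\min\{n,1/t\}}{2\pi}+O(1),\qquad\frac1{n^2}\sum_{|\omega|\ge t}\frac1{\lambda(\omega)^2}\le\frac C{t^2}.\tag{2.1}$$

Every finitely supported $u:\mathbb Z^2\to\mathbb R^m$ satisfies the Sobolev inequality
$$\|u\|_2\le C\,\mathrm{TV}(u).\tag{2.2}$$
The vector case follows from the scalar case by Minkowski's inequality, so $C$ does not depend on $m$.

We use three standard facts from [4].

- An $a$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb P(|Y-\mathbb EY|>t)\le2e^{-t^2/2a^2}$.
- A convex $a$-Lipschitz function $Y$ of independent variables in $[-1,1]$ satisfies $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/8a^2}$.
- (Sudakov–Fernique.) Increasing the variances of the increments of a centered Gaussian process cannot decrease its expected supremum.

The scalar Leighton–Shor theorem enters in the following form.

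**Proposition 2.1.** *Let $g$ have independent standard Gaussian entries on $\mathbb Z^2$, and let $Q$ be a square of side $N\ge2$. Then, with $u$ scalar,*
$$\mathbb E\max\{\langle g,u\rangle:\operatorname{supp}u\subset Q,\ \mathrm{TV}(u)\le1\}\asymp(\log N)^{3/4}.$$

*Proof.* The same estimate for the maximum of $|\sum_{x\in S}g(x)|/|\partial S|$ over connected $S\subset Q$, where $\partial S$ is the edge boundary, is [9, Theorem 1.6, Proposition 2.2 and (11)]. Apply the coarea formula to $\|D_1u\|_1+\|D_2u\|_1\asymp\mathrm{TV}(u)$ and split the level sets into components. □

**2.2. The critical weight.** Let $\xi_i=1$ where the noise sets $f_i=1$, let $\xi_i=-1$ where it sets $f_i=0$, and let $\xi_i=0$ at clean entries. Put $\chi_i=1-|\xi_i|$, and define
$$\Phi_K(v)=\langle\xi,Kv\rangle-\sum_i\chi_i|(Kv)_i|,\qquad\mu_c=\sup\{\mu\ge0:\mu\Phi_K(v)\le\mathrm{TV}(v)\text{ for all }v\}.$$
At a corrupted entry, the true residual $(K\bar u-f)_i$ has sign $-\xi_i$. We say that a solution of (1.1) *misses* this impulse if $\xi_i(Ku-f)_i\ge0$, that is, if $Ku$ reaches or overshoots the impulse value. A solution of (1.2) misses it if $\xi_iz_i\ge0$.

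**Proposition 2.2.** *Let $\bar u$ be admissible.*

1. *If $\mu>\mu_c$, every solution of (1.1) misses an impulse. So does every solution of (1.2), for all $\beta,\gamma>0$.*
2. *For every $\mu>0$, the objective $F$ of (1.1) satisfies*
$$F(\bar u+v)-F(\bar u)\ge\mathrm{TV}(\bar u+v)-\mathrm{TV}(\bar u)-\mu\Phi_K(v).\tag{2.3}$$

*Proof.* Choose $v$ with $\mu\Phi_K(v)>\mathrm{TV}(v)$. If $u$ misses no impulse, the corrupted fidelity terms are affine near $u$. Hence, for small $t>0$,
$$F(u+tv)-F(u)\le t\big(\mathrm{TV}(v)-\mu\Phi_K(v)\big)<0.$$
For (1.2), use the perturbation $(w+tDv,\ z+tKv,\ u+tv)$. It leaves both quadratic terms unchanged, and the same estimate applies.

For assertion 2, a clean fidelity term increases by $|(Kv)_i|$, and a corrupted one increases by at least $-\xi_i(Kv)_i$. □

## 3. The dual norm of multichannel noise

Assumption 1 is not used in this section, and all constants are universal. Let $g:\mathbb T\to\mathbb R^m$ have independent standard Gaussian entries, and put
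$$\sigma(K)^2=\frac1{n^2}\sum_{\omega\ne0}\frac{\|\hat K(\omega)\|_F^2}{\lambda(\omega)},\qquad\hat K(\omega)=\sum_yK_ye^{-i\omega\cdot y}.$$
Until Theorem 3.4, we assume that $\|K\|\le1$ and that $n$ exceeds a large universal constant.

**3.1. Frequency layers.** Set
$$B=\lceil\sqrt{\log n}\,\rceil,\qquad M=4^B,\qquad\ell_k=M^{B-k}.$$
Since $\ell_0\ge n$, the nonzero frequencies are partitioned by the sets
$$\Omega_k=\{1/\ell_{k-1}<|\omega|\le1/\ell_k\}\quad(1\le k<B),\qquad\Omega_B=\{|\omega|>1/M\}.$$
Call $k$ *regular* if $k<B$ and $M^2\ell_k\le n$. At most three nonempty layers are not regular.

Let $\Pi_k$ be the Fourier projection onto $\Omega_k$, and let $\mathcal F_k$ be the $\sigma$-field generated by $\Pi_1g,\dots,\Pi_kg$. Define
$$X_k=K^\top\Pi_kg,\qquad\eta_k=D\Delta^{-1}X_k.$$
These Gaussian layers are independent, and $\sum_k\mathbb E|\eta_k(x)|^2=\sigma(K)^2$ at every pixel. By (2.1), each fixed $P\in\mathbb R^{2\times m}$ satisfies
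$$\operatorname{Var}\langle P,\eta_k(x)\rangle\le CB|P|^2.\tag{3.1}$$

We measure random vectors by
$$[Y]=\inf\{t>0:\mathbb E\exp(B|Y|^2/t^2)\le e^B\}.$$
This is a norm, it is monotone in $|Y|$, and it equals $|Y|$ for constant $Y$. By Gaussian concentration, a real $a$-Lipschitz function of $g$ satisfies
$$[Y]\le|\mathbb EY|+Ca\sqrt B.\tag{3.2}$$
We write $[Y]_k$ for the same norm conditional on $\mathcal F_{k-1}$.

**Lemma 3.1.** *Suppose that $Y_k(x)$ is $\mathcal F_k$-measurable and $[Y_k(x)]_k\le t_k$ for all $x\in\mathbb T$ and $1\le k\le B$, with deterministic $t_k>0$. Then*
$$\mathbb E\max_x\sum_k|Y_k(x)|^2/t_k^2\le3B.$$

*Proof.* Successive conditioning gives $\mathbb E\exp\big(B\sum_k|Y_k(x)|^2/t_k^2\big)\le e^{B^2}$. Sum over $x$ and apply Jensen's inequality. The resulting bound is $(B^2+2\log n)/B\le3B$. □

**3.2. A correction for one channel.** For a function $\varphi$, let $J\varphi=(D_2^\top\varphi,\,-D_1^\top\varphi)$. Then $D^\top J\varphi=0$. Conversely, a flow $q$ with $D^\top q=0$ on a square has the form $J\varphi$ in the interior of that square. Indeed, $D^\top q=0$ says that the prescribed increments of $\varphi$ sum to zero around each unit cell.

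Fix a regular $k$, and put $\ell=\ell_k\ge M$ and $s=M^{3/2}\ell$. For a square $Q$ of side $s$, let $jQ$ be the concentric square of side $js$. Since $5s\le n/4$, we may regard $5Q$ as a subset of $\mathbb Z^2$.

**Lemma 3.2.** *Let $b\in\mathbb R^m$ and $\nu\in\mathbb R^2$ be unit vectors, and let $\eta=\eta_kb$. There is a random scalar function $\varphi$, determined by $\Pi_kg$, such that for every $x\in2Q$,*
$$[\varphi(x)]\le CBM\ell,\qquad[J\varphi(x)]\le CB,\qquad[\nu\cdot(\eta+J\varphi)(x)]\le C\sqrt B.$$

*Proof.* Let $Y=b\cdot X_k$, so that $D^\top\eta=Y$ and $\operatorname{Var}\langle Y,u\rangle\le\|\Pi_ku\|_2^2$. Take a unit vector $\tau\perp\nu$. Let $\mathcal U$ consist of the scalar functions supported in $5Q$ with
$$B\|\tau\cdot Du\|_1+\sqrt B\,\|\nu\cdot Du\|_1\le1,$$
and put $Z=\max_{u\in\mathcal U}\langle Y,u\rangle$. Note that $\mathrm{TV}(u)\le B^{-1/2}$ on $\mathcal U$. The first two steps show that $[Z]\le C$.

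*Step 1: change of variables.* Fix a smooth even probability density $\vartheta$ supported in the unit disc, and let $\vartheta_\ell=\ell^{-2}\vartheta(\cdot/\ell)$. Extend $u$ as a constant on each cell $x+[0,1)^2$, and convolve with $\vartheta_\ell$ to obtain $U:\mathbb R^2\to\mathbb R$.

The Fourier multiplier of this operation is bounded below in modulus on $|\omega|\le1/\ell$. Also, $U$ is supported in a square of side less than $n$. Parseval's identity on $(\mathbb R/n\mathbb Z)^2$ therefore gives
$$\|\Pi_ku\|_2\le C\|U\|_{L^2}\quad\text{for all }u\text{ supported in }5Q.\tag{3.3}$$

We have $\partial_iU=\sum_xD_iu(x)\,\vartheta^{(i)}(\cdot-x)$, where $\vartheta^{(i)}$ is an average of translates of $\vartheta_\ell$ by vectors of length at most $2$. Thus $\|\vartheta^{(i)}-\vartheta_\ell\|_{L^1}\le C/\ell$, and every unit vector $e$ satisfies
$$\|e\cdot\nabla U\|_{L^1}\le\|e\cdot Du\|_1+C\,\mathrm{TV}(u)/\ell.$$
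Define
$$V(y)=U(B^{1/4}y_1\tau+B^{-1/4}y_2\nu).$$
This change of variables preserves area, so $\|V\|_{L^2}=\|U\|_{L^2}$. Since $\ell\ge\sqrt B$, each $u\in\mathcal U$ satisfies
$$\|\partial_1V\|_{L^1}+\|\partial_2V\|_{L^1}\le CB^{-3/4}.\tag{3.4}$$
Let $W$ be white noise on $\mathbb R^2$. The map $u\mapsto V$ is linear, so (3.3) and the Sudakov–Fernique inequality give $\mathbb EZ\le C\,\mathbb E\max_{\mathcal U}W(V)$.

*Step 2: return to a grid.* Let $\bar V$ be obtained by averaging $V$ over the cells of a square grid of mesh $h=\ell/M^2$. Then $W(\bar V)=\sum_zg'_z\,h\bar V(z)$, with independent standard Gaussians $g'_z$ indexed by the cells.

The lattice functions $h\bar V$ are supported in a common square of side $CB^{1/4}s/h\le M^4$. Their discrete total variation is at most the left side of (3.4). By Proposition 2.1,
$$\mathbb E\max_{\mathcal U}W(\bar V)\le C(\log M^4)^{3/4}B^{-3/4}\le C.$$

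For the remainder, let $V^x$ correspond to the unit mass at $x$, so that $V=\sum_xu(x)V^x$. Poincaré's inequality gives $\|V^x-\bar V^x\|_{L^2}\le ChB^{1/4}\ell^{-2}$. Moreover, $\|u\|_1\le5s\,\mathrm{TV}(u)\le5s$. The usual bound on the maximum of at most $n^2$ Gaussians now yields
$$\mathbb E\max_{\mathcal U}W(V-\bar V)\le Cs\sqrt{\log n}\;hB^{1/4}\ell^{-2}\le CB^{5/4}M^{-1/2}\le C.$$
Thus $\mathbb EZ\le C$. By (2.2), $Z$ is a $CB^{-1/2}$-Lipschitz function of $g$. Hence $[Z]\le C$ by (3.2).

*Step 3: the correction.* By the Hahn–Banach theorem, there is a flow $q$ with
$$D^\top q=Y\text{ on }5Q,\qquad|\tau\cdot q|\le BZ,\qquad|\nu\cdot q|\le\sqrt B\,Z.$$
We take the one of least Euclidean norm, which is measurable in $(Y,\nu)$. Write $q-\eta=J\varphi_0$ on $4Q$. By (3.1) and (3.2), $[\eta(x)]\le CB$, so $[J\varphi_0(x)]\le CB$ on $4Q$.

Let $\rho$ be the uniform distribution on $\{0,\dots,M\ell-1\}^2$, and put $\varphi=\varphi_0-\rho*\varphi_0$ on $3Q$. Each $\varphi(x)$ is an average of sums of at most $2M\ell$ increments of $\varphi_0$. This proves the first estimate, and the triangle inequality proves the second.

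Finally, on $2Q$,
$$\eta+J\varphi=q-\rho*q+\rho*\eta.$$
Since $|\hat\rho(\omega)|\le C/(M\ell|\omega|)$, the second part of (2.1) gives $\mathbb E|\rho*\eta(x)|^2\le C$. Thus $[\rho*\eta(x)]\le C\sqrt B$, and the third estimate follows. □

**3.3. A correction for all channels.** Fix a smooth even function $\Theta$ on $\mathbb R^2$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. For $\ell\ge1$, let $P_\ell$ be the convolution kernel on $\mathbb T$ with multiplier $\Theta(\ell\omega)$. It is the periodization of a rescaled Schwartz function, so
$$\sum_y|P_\ell(y)|\,(1+|y|/\ell)\le C,\qquad\sum_y|DP_\ell(y)|\le C/\ell,\tag{3.5}$$
where $|y|$ is the distance to $0$ on the torus.

**Lemma 3.3.** *There are $\mathcal F_k$-measurable flows $d_k$ with $D^\top d_k=X_k$ such that the following holds. Put $p_j=\sum_{k\le j}d_k$, with $p_j=0$ for $j\le0$. Then, for all $k$ and $x$,*
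$$[d_k(x)-\eta_k(x)]_k\le CB,\qquad[\langle p_{k-2}(x),d_k(x)\rangle]_k\le t_k\|p_{k-2}\|_\infty,$$
*where the $t_k>0$ are deterministic and $\sum_kt_k^2\le CB^2$.*

*Proof.* We construct the flows in order, ensuring that $d_k$ has frequencies only in $|\omega|\le2/\ell_k$ when $k<B$. If $k$ is not regular, take $d_k=\eta_k$. By (3.1) and (3.2), we may take $t_k=CB$ for the at most three nonempty such layers, and $t_k=1$ for the empty ones. It remains to obtain $t_k=C\sqrt B$ for regular $k$.

Condition on $\mathcal F_{k-1}$, and write $p=p_{k-2}$, $\ell=\ell_k$ and $s=M^{3/2}\ell$. Since $p=P_{M^2\ell/2}*p$, (3.5) gives
$$|p(x)-p(a)|\le C\|p\|_\infty\,|x-a|/(M^2\ell).\tag{3.6}$$

For each $a\in\mathbb T$, let $Q_a=a+\{0,\dots,s-1\}^2$. Choose measurably a singular value decomposition
$$p(a)=\sum_{i\le\min\{2,m\}}\alpha_i\nu_ib_i^\top.$$
Because $\Pi_kg$ is independent of $\mathcal F_{k-1}$, Lemma 3.2 applies conditionally to $(Q_a,b_i,\nu_i)$. It gives functions $\varphi^i$, and we set $\varphi_a=\sum_i\varphi^ib_i$. The $b_i$ are orthonormal, so
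$$\langle p(a),\eta_k+J\varphi_a\rangle=\sum_i\alpha_i\,\nu_i\cdot(\eta_kb_i+J\varphi^i).$$
There are at most two terms. Hence, for $y\in2Q_a$,
$$[\varphi_a(y)]_k\le CBM\ell,\quad[J\varphi_a(y)]_k\le CB,\quad[\langle p(a),(\eta_k+J\varphi_a)(y)\rangle]_k\le C\sqrt B\,\|p\|_\infty.\tag{3.7}$$

The functions $\psi_a=s^{-2}\mathbf 1_{Q_a}$ sum to $1$ and satisfy $\sum_a|D_i^\top\psi_a(y)|=2/s$. By the product rule,
$$q:=J\Big(\sum_a\psi_a\varphi_a\Big)=\sum_a\psi_aJ\varphi_a+r,\qquad[r(y)]_k\le CBM\ell/s\le C.$$
In particular, $D^\top q=0$ and $[q(y)]_k\le CB$.

Now pair $\eta_k+q=\sum_a\psi_a(\eta_k+J\varphi_a)+r$ with $p(x)$. In the term indexed by $a$, write $p(x)=p(a)+(p(x)-p(a))$. The first part is bounded in (3.7). By (3.1), (3.2) and (3.7), the second has norm at most $CB|p(x)-p(a)|$. Using (3.6), we obtain for all $x,y$
$$[\langle p(x),(\eta_k+q)(y)\rangle]_k\le C\|p\|_\infty\Big(\sqrt B+B\,\frac{|x-y|+s}{M^2\ell}\Big)\le C\sqrt B\,\|p\|_\infty\Big(1+\frac{|x-y|}\ell\Big).$$

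Set $d_k=P_\ell*(\eta_k+q)=\eta_k+P_\ell*q$. It has the required divergence and frequencies. Both estimates of the lemma follow from (3.5) and the triangle inequality. □

**3.4. The vector-valued theorem.** We can now sum the layers.

**Theorem 3.4 (Vector-valued Leighton–Shor theorem).** *There is a universal $C$ such that for all $n\ge2$, all $m\ge1$ and every periodic cross-channel convolution $K$,*
$$\sigma(K)-C\|K\|\le\mathbb E\|K^\top g\|_*\le\sigma(K)+C\|K\|(\log n)^{3/4}.$$

*Proof.* By scaling, assume $\|K\|=1$. Write $\sigma=\sigma(K)$ and $\eta=D\Delta^{-1}K^\top g$. Among the flows in (1.3), $\eta$ has the least Euclidean norm, so $\|K^\top g\|_*\ge\|\eta\|_2/n$. The right side has second moment $\sigma^2$ and is $C$-Lipschitz in $g$. Its variance is therefore bounded, which proves the lower bound.

For bounded $n$, Gaussian concentration gives $\mathbb E\|\eta\|_\infty\le\sigma+C$. For large $n$, take the flows of Lemma 3.3 and put $R=\max_j\|p_j\|_\infty$. The flow $p_B$ is feasible in (1.3), so it suffices to prove $\mathbb ER\le\sigma+CB^{3/2}$.

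Let $\sigma_j^2=\sum_{k\le j}\mathbb E|\eta_k(x)|^2\le\sigma^2$. At each pixel, the Gaussian vectors
$$G_j=(\eta_1,\dots,\eta_j),\qquad G'_j=(\eta_1,\ \eta_1+\eta_2,\ \dots,\ \eta_{j-1}+\eta_j,\ \eta_j)$$
have second moments $\sigma_j^2$ and $2\sigma_j^2$. By (3.1) and independence, their covariance operators have norm at most $CB$. Gaussian concentration and a union bound over $j$ and $x$ show that
$$H_1=\max_{j,x}\Big(\big||G_j(x)|-\sigma_j\big|+\big||G'_j(x)|-\sqrt2\,\sigma_j\big|\Big)$$
satisfies $\mathbb EH_1\le C\sqrt{B\log(Bn^2)}\le CB^{3/2}$.

Next put, with $0/0=0$,
$$H_2=\max_x\Big(\sum_k|d_k(x)-\eta_k(x)|^2\Big)^{1/2},\qquad H_3=\max_x\sum_k\frac{|\langle p_{k-2}(x),d_k(x)\rangle|}{\|p_{k-2}\|_\infty}.$$
Lemmas 3.1 and 3.3 give $\mathbb EH_2\le CB^{3/2}$. With the Cauchy–Schwarz inequality, they also give $\mathbb EH_3\le(3B\sum_kt_k^2)^{1/2}\le CB^{3/2}$. Let $H=H_1+H_2+H_3$.

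At each pixel we have the identity
$$|p_j|^2=\Big(|d_1|^2+\sum_{k=2}^j|d_{k-1}+d_k|^2+|d_j|^2\Big)-\sum_{k=1}^j|d_k|^2+2\sum_{k=1}^j\langle p_{k-2},d_k\rangle.$$
Compare the first two terms with $|G'_j|^2$ and $|G_j|^2$. This gives
$$|p_j|^2\le(\sqrt2\,\sigma_j+2H)^2-(\sigma_j-H)_+^2+2RH\le(\sigma+4H)^2+2RH,$$
where we used $(\sigma_j-H)_+^2\ge\sigma_j^2-2\sigma_jH$. Maximizing over $j$ and $x$ yields $R^2\le(\sigma+4H)^2+2RH$. Hence $R\le\sigma+6H$, and the theorem follows. □

**Corollary 3.5.** *For all sufficiently large $n$, uniformly over $m$ and $A\in\mathbb R^{m\times m}$,*
$$\mathbb E\|A^\top g\|_*\asymp\|A\|_F\sqrt{\log n}+\|A\|(\log n)^{3/4}.$$
*If $n\to\infty$ and $\|A\|_F^2/\|A\|^2\gg\sqrt{\log n}$, then $\mathbb E\|A^\top g\|_*\sim\|A\|_F\sqrt{\log n/(2\pi)}$.*

*Proof.* By (2.1), $\sigma(A)^2=\|A\|_F^2\big(\log n/(2\pi)+O(1)\big)$. In view of Theorem 3.4, only the lower bound $c\|A\|(\log n)^{3/4}$ remains.

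Test against a scalar function $u$ times a leading right singular vector of $A$, and apply Proposition 2.1 in a square of side $\lfloor n/2\rfloor$. These functions have $\|u\|_1\le n$, and the mean of scalar white noise has standard deviation $1/n$. Subtracting the mean of $u$ therefore changes the expected maximum by at most $\|A\|$. □

In particular, the order of the term $\|K\|(\log n)^{3/4}$ in Theorem 3.4 cannot be reduced.

## 4. The threshold under impulsive noise

Assumption 1 holds throughout this section, and constants may depend on $\kappa$. "With high probability" means with probability tending to one as $n\to\infty$. The assumption implies
$$1/\kappa\le L\le\log n,\qquad m\le\kappa e^L,\qquad\sqrt m/\kappa\le\|A\|_F\le\kappa\sqrt m.$$
Summing differences along lattice paths of bounded length gives
$$|\Phi_K(v)-\Phi_A(v)|\le\|Kv-Av\|_1\le C\sqrt m\,\mathrm{TV}(v),\tag{4.1}$$
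where $\Phi_A$ is defined like $\Phi_K$, with $A$ acting at each pixel.

**4.1. Balancing the impulses.** The next lemma uses a flow for the scales up to about $1/\varepsilon$. The larger scales are charged to a small $\ell_1$ term, which the clean entries will absorb.

**Lemma 4.1.** *Let $\zeta$ have independent mean-zero entries in $[-1,1]$, and fix $\delta\in(0,1)$. With high probability, all $v$ satisfy*
$$\langle\zeta,Av\rangle\le\Gamma_\delta\,\mathrm{TV}(v)+\delta\varepsilon\|Av\|_1,$$
*where*
$$\Gamma_\delta=(1+\delta)\|A\|_F\sqrt{L/(2\pi)}+C_\delta\big(\sqrt m+L^{3/4}+\sqrt{\log n}\big).$$

*Proof.* Let $s=\lfloor\sqrt m\,(\log n)/(8\varepsilon)\rfloor\le n/8$. For a square $Q$ of side $s$, define
$$\Psi(\zeta)=\max\{\langle\zeta,Av\rangle-\tfrac12\delta\varepsilon\|Av\|_1:\operatorname{supp}v\subset Q,\ \mathrm{TV}(v)\le1\}.$$
This function is convex, and it is $C$-Lipschitz by (2.2). It vanishes when all entries of its argument lie in $[-\delta\varepsilon/2,\delta\varepsilon/2]$.

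*Step 1: Gaussian comparison.* Replacing the entries of $\zeta$ by independent symmetric signs can only increase $\mathbb E\Psi$, by convexity. We make this replacement in Steps 1 and 2.

Let $\theta=1+\delta/2$, let $G$ be a standard Gaussian, and let $S$ be a sum of $b^2$ independent signs divided by $b$. For a sufficiently large integer $b=b(\delta)$,
$$\mathbb E(S-t)_+\le\mathbb E(\theta G-t)_+\qquad(t\ge0).$$
For $t\ge t_0(\theta)$, this follows from $\mathbb P(S>t)\le e^{-t^2/2}\le\mathbb P(\theta G>t)$. On $[0,t_0]$, the left side converges uniformly to $\mathbb E(G-t)_+$ as $b\to\infty$, and this limit is strictly smaller than the right side. Both variables are symmetric, so $S$ is dominated by $\theta G$ in the convex order [15, Section 3.A].

Embed $Q$ in a torus of side $N\in[2s,3s]$, with $b$ dividing $N$, and extend $\zeta$ by independent signs. Let $E_b$ denote averaging over $b\times b$ blocks. Since
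$$\langle\zeta-E_b\zeta,Av\rangle=\langle\zeta,A(v-E_bv)\rangle\le C_\delta\sqrt m\,\mathrm{TV}(v),$$
we may replace $\zeta$ by $E_b\zeta$ at a cost of $C_\delta\sqrt m$. Apply the convex order to one block and channel at a time, and then Jensen's inequality. This gives
$$\mathbb E\Psi(\zeta)\le\mathbb E\Psi(\theta E_bg)+C_\delta\sqrt m\le\mathbb E\Psi(\theta g)+C_\delta\sqrt m.$$

*Step 2: separation of scales.* On the torus of side $N$, let $\Pi$ project onto $|\omega|\ge\varepsilon/\log N$. Then
$$\Psi(\theta g)\le\theta\|A^\top\Pi g\|_*+\Psi\big(\theta(I-\Pi)g\big).$$
Each entry of $(I-\Pi)g$ has variance at most $C\varepsilon^2/(\log N)^2$, because $N\ge c(\log N)/\varepsilon$. The expected squared distance from $\theta(I-\Pi)g$ to the cube on which $\Psi$ vanishes is thus at most $CmN^2e^{-c\delta^2(\log N)^2}$. This tends to zero, since $m\le CN^2$ and $N\to\infty$.

Theorem 3.4, applied to the convolution $\Pi A$, and (2.1) now give
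$$\mathbb E\Psi(\zeta)\le\theta\|A\|_F\sqrt{\frac{L+\log\log N+C}{2\pi}}+C(\log N)^{3/4}+C_\delta\sqrt m.$$
If $1/\varepsilon\ge\sqrt{\log n}$, then $N\le C\varepsilon^{-4}$, so $\log N\le CL$ and $\log\log N=o(L)$. Otherwise $m\le\kappa\sqrt{\log n}$ and $N\le C(\log n)^2$, so $\sqrt{m\log\log N}+(\log N)^{3/4}=o(\sqrt{\log n})$. In both cases, $\mathbb E\Psi(\zeta)\le\Gamma_\delta$ for a suitable $C_\delta$ and large $n$.

*Step 3: all squares at once.* Return to the original $\zeta$, and enlarge $C_\delta$. By convex concentration and a union bound, with high probability $\Psi(\zeta)\le\Gamma_\delta$ for all $n^2$ translates $Q_a$ of $Q$. For $\psi_a=s^{-2}\mathbf 1_{Q_a}$, the product rule and $\|A^{-1}\|\le\kappa$ give
$$\sum_a\mathrm{TV}(\psi_av)\le\mathrm{TV}(v)+\frac Cs\|Av\|_1.$$
Summing the local inequalities for the functions $\psi_av$, we obtain
$$\langle\zeta,Av\rangle\le\Gamma_\delta\,\mathrm{TV}(v)+\Big(\frac{C\Gamma_\delta}s+\frac{\delta\varepsilon}2\Big)\|Av\|_1.$$
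Finally, $\Gamma_\delta\le C_\delta\sqrt m\,(\log n)^{3/4}$, so $\Gamma_\delta/s=o(\varepsilon)$. □

**4.2. Three obstructions.** Let $\Gamma_A$ be the infimum of all $\Gamma>0$ with $\Phi_A\le\Gamma\,\mathrm{TV}$. By (4.1),
$$1/\mu_c\ge\Gamma_A-C\sqrt m.\tag{4.2}$$
Each term of $\Lambda$ comes from a different test image.

**Lemma 4.2.** *With high probability, $\Gamma_A\ge c\sqrt{\log n}$. If $L\to\infty$, then for every fixed $\delta>0$, with high probability,*
$$\Gamma_A\ge cL^{3/4}\qquad\text{and}\qquad\Gamma_A\ge(1-\delta)\|A\|_F\sqrt{L/(2\pi)}.$$

*Proof.* Let $a$ be the first column of $A^{-1}$, so that $|a|\le\kappa$.

*A cluster of equal impulses.* Take $t=\lfloor c\sqrt{\log n}\rfloor$, with $c$ so small that $(2\kappa)^{-t^2}\ge1/n$. With high probability, one of $\lfloor n/t\rfloor^2$ disjoint $t\times t$ squares $Q$ has $\xi=1$ throughout its first channel. For $v=\mathbf 1_Qa$, we have $\Phi_A(v)=t^2$ and $\mathrm{TV}(v)\le4\kappa t$.

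*Fluctuations in one channel.* Let $t=\lfloor\varepsilon^{-1/12}\rfloor$. Divide a square of side $t^3$ into $t^2$ blocks of side $b=t^2$. With probability at least $1-\sqrt\varepsilon$, its first channel has no clean entry. Condition on this event, and let $S_z$ be the sum of the first-channel signs in block $z$, divided by $b$.

By the mean central limit theorem [10], the $S_z$ can be coupled with independent standard Gaussians $g_z$ so that $\mathbb E|S_z-g_z|\le C/b$. Hence $\mathbb E\sum_z|S_z-g_z|\le C$. By Proposition 2.1, (2.2) and Gaussian concentration, with high probability there is a function $h$, supported on the $t\times t$ array, with $\mathrm{TV}(h)\le1$ and $\langle g,h\rangle\ge c(\log t)^{3/4}$. It satisfies $|h(z)|\le1$.

Let $v=h(z)a/b$ on block $z$, and $v=0$ elsewhere. Then $\mathrm{TV}(v)\le\sqrt2\,\kappa$, and with high probability $\Phi_A(v)=\langle S,h\rangle\ge cL^{3/4}$.

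*Fluctuations in all channels.* Let $\Pi$ project onto $|\omega|\ge\varepsilon$, and take $v=A^\top\Delta^{-1}\Pi\xi$. Put $Y=\langle\xi,Av\rangle=\|Dv\|_2^2$. This is a quadratic form in bounded, independent, centered variables, with matrix $T=AA^\top\otimes\Delta^{-1}\Pi$. By (2.1),
$$\mathbb EY=(1+o(1))\,n^2\|A\|_F^2\,\frac L{2\pi},\qquad\operatorname{Var}Y\le C\|T\|_F^2\le\frac{Cmn^2}{\varepsilon^2}\le Cmn^4.$$
Therefore $Y/\mathbb EY\to1$ in probability.

Each row of $T$ has Euclidean norm at most $C/\varepsilon$. Conditioning on $\chi_i=1$ gives $\mathbb E\,\chi_i|(Av)_i|\le C$. Hence $\mathbb E\sum_i\chi_i|(Av)_i|\le Cmn^2=o(\mathbb EY)$, and so $\Phi_A(v)/Y\to1$ in probability. Since $\mathrm{TV}(v)\le n\sqrt Y$, the last bound follows. □

**4.3. The threshold and its consequences.** The two lemmas give matching bounds.

**Theorem 4.3 (Critical weight).** *Under Assumption 1, there are $c,C>0$, depending only on $\kappa$, such that the following hold with high probability.*

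1. *$c/\Lambda\le\mu_c\le C/\Lambda$.*
2. *For every $\mu>\mu_c$, every admissible $\bar u$ and all $\beta,\gamma>0$, each solution of (1.1) or (1.2) misses at least one impulse.*
3. *For every $0<\mu<\mu_c$ and every admissible $\bar u$, each solution $u$ of (1.1) satisfies*
$$\|K(u-\bar u)\|_1\le\frac{C\,\mathrm{TV}(\bar u)}{(1-\mu/\mu_c)\,\mu\,\varepsilon}.$$
*If $\bar u$ is constant, then $u=\bar u$.*

*If in addition $mL/(L^{3/2}+\log n)\to\infty$, then*
$$\mu_c\,\|A\|_F\sqrt{L/(2\pi)}\to1\quad\text{in probability}.$$

*Proof.* Apply Lemma 4.1 with the identity in place of $A$, with $\zeta_i=\varepsilon-\chi_i$ and $\delta=1/2$. Evaluate it at the entrywise absolute value of $Kv$, whose total variation is at most $\kappa\,\mathrm{TV}(v)$. This gives
$$\frac\varepsilon2\|Kv\|_1\le\sum_i\chi_i|(Kv)_i|+C\Lambda\,\mathrm{TV}(v).$$
Next fix $\delta\le1/4$. Lemma 4.1 with $\zeta=\xi$, together with (4.1), gives
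$$\langle\xi,Kv\rangle\le(\Gamma_\delta+C\sqrt m)\,\mathrm{TV}(v)+\delta\varepsilon\|Kv\|_1.$$
Add $4\delta$ times the first inequality to the second. With high probability, all $v$ then satisfy
$$\Phi_K(v)\le(\Gamma_\delta+C\sqrt m+C\delta\Lambda)\,\mathrm{TV}(v)-\delta\varepsilon\|Kv\|_1,\tag{4.3}$$
with $C$ independent of $\delta$. Taking $\delta=1/4$ proves $1/\mu_c\le C\Lambda$.

For the reverse bound, it suffices to consider subsequences on which $L$ is bounded or tends to infinity. In the first case, $m$ is bounded and $\Lambda\sim\sqrt{\log n}$. In the second, all three bounds of Lemma 4.2 apply. In both cases $\Gamma_A\ge c\Lambda$ with high probability, and $\sqrt m=o(\Lambda)$. Thus (4.2) completes assertion 1. Assertion 2 is Proposition 2.2.

For assertion 3, combine assertion 1 with (4.3) at $\delta=1/4$. For some constant $C_1\ge1$,
$$\Phi_K(v)\le\frac{C_1}{\mu_c}\mathrm{TV}(v)-\frac\varepsilon4\|Kv\|_1.$$
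By definition, we also have $\Phi_K(v)\le\mathrm{TV}(v)/\mu_c$. Average these two bounds with weights $t=(1-\mu/\mu_c)/C_1$ and $1-t$ to obtain
$$\mu\Phi_K(v)\le\mathrm{TV}(v)-\tfrac14t\mu\varepsilon\|Kv\|_1.$$
For $v=u-\bar u$, optimality and (2.3) give
$$\mu\Phi_K(v)\ge\mathrm{TV}(u)-\mathrm{TV}(\bar u)\ge\mathrm{TV}(v)-2\,\mathrm{TV}(\bar u).$$
The error bound follows. If $\bar u$ is constant, it gives $Kv=0$, and then $\mathrm{TV}(v)\le\mu\Phi_K(v)=0$. So $v$ is constant with $Av=0$, and $v=0$.

The additional hypothesis forces $L\to\infty$, because $m\le\kappa e^L$. Hence $\sqrt m+L^{3/4}+\sqrt{\log n}=o(\|A\|_F\sqrt L)$. The limit follows from (4.2), Lemma 4.2 and (4.3), since $\delta$ is arbitrary. □

A smaller weight avoids fitting the noise but erases larger features. The theorem quantifies this cost.

**Corollary 4.4 (Resolution).** *Let Assumption 1 hold. Let $u_0$ be constant, and obtain $\bar u$ by adding $t>0$ to every channel on a square of side $s\le n/2$. Suppose that both images are deterministic and admissible, and put $s_*=\Lambda/(\varepsilon\sqrt m)$. The following limits hold in probability for the solutions $u$ of (1.1).*

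1. *If $s/s_*\to0$, then $\mathrm{TV}(u)/\mathrm{TV}(\bar u)\to0$, uniformly over $0<\mu\le\mu_c/2$.*
2. *If $s/s_*\to\infty$ and $\mu=\mu_c/2$, then $\|K(u-\bar u)\|_1/\|\bar u-u_0\|_1\to0$.*

*Proof.* We have $\mathrm{TV}(\bar u)\asymp ts\sqrt m$ and $\|\bar u-u_0\|_1=tms^2$. Assertion 2 is therefore immediate from Theorem 4.3.

For assertion 1, let $f_0$ be the observation of $u_0$ with the same noise pattern, and let $F_0$ be its objective. By (2.3), $F_0(u)-F_0(u_0)\ge\mathrm{TV}(u)/2$. Since $u$ minimizes $F$ and $|F-F_0|\le\mu\|f-f_0\|_1$, we get $\mathrm{TV}(u)\le4\mu\|f-f_0\|_1$. Finally, $\mathbb E\|f-f_0\|_1\le\kappa\varepsilon tms^2$, and $\mu\le C/\Lambda$ with high probability. Markov's inequality completes the proof. □

## 5. Concluding remarks

Under Assumption 1, the weight at which multichannel TVL1 begins to fit impulses is determined up to constants, and asymptotically when the channel term dominates. The obstruction applies to every solution of (1.2), so neither more iterations nor continuation in $\beta$ and $\gamma$ can remove it.

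All three terms of $\Lambda$ are needed. For fixed $m$ and $\varepsilon$, the term $\sqrt{\log n}$ dominates. For $\varepsilon=n^{-1/2}$, the term $L^{3/4}$ dominates until $m$ reaches order $\sqrt{\log n}$, and $\sqrt{mL}$ dominates afterwards.

Above $\mu_c$, we prove that at least one impulse is missed; we do not estimate how many are. Corollary 4.4 does not address weights very close to $\mu_c$. Theorem 3.4 holds for every periodic blur and every number of channels. Theorem 4.3, however, does not cover blurs of growing width, the range $m\gg1/\varepsilon$, random-valued impulses, or corruption that is dependent across channels.

## REFERENCES

[1] M. Ajtai, J. Komlós and G. Tusnády, *On optimal matchings*, Combinatorica, vol. 4, pp. 259–264, 1984.

[2] L. Ambrosio, F. Stra and D. Trevisan, *A PDE approach to a 2-dimensional matching problem*, Probab. Theory Related Fields, vol. 173, pp. 433–477, 2019.

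[3] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan, *Exact asymptotics for the 2D Euclidean random matching problem*, arXiv:2609.08717, 2026.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] J. Bourgain and H. Brezis, *On the equation div Y = f and application to control of phases*, J. Amer. Math. Soc., vol. 16, pp. 393–426, 2003.

[6] T. F. Chan and S. Esedoglu, *Aspects of total variation regularized L¹ function approximation*, SIAM J. Appl. Math., vol. 65, pp. 1817–1837, 2005.

[7] X. Cheng, F. Otto and M. Palmieri, *Asymptotics of a planar isoperimetric problem with a white-noise volume term*, arXiv:2609.08726, 2026.

[8] X. Cheng, F. Otto, M. Palmieri and A. Wachtel, *A geometrically linear approximation of min-max optimal matching*, arXiv:2609.08680, 2026.

[9] J. Ding and M. Wirth, *Correlation length of the two-dimensional random field Ising model via greedy lattice animal*, Duke Math. J., vol. 172, 2023. Numbering as in arXiv:2011.08768, version of July 2022.

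[10] C.-G. Esseen, *On mean central limit theorems*, Kungl. Tekn. Högsk. Handl. Stockholm, no. 121, 1958.

[11] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, vol. 9, pp. 161–187, 1989.

[12] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, American Mathematical Society, 2001.

[13] M. Nikolova, *A variational approach to remove outliers and impulse noise*, J. Math. Imaging Vision, vol. 20, pp. 99–120, 2004.

[14] F. Otto, M. Palmieri and C. Wagner, *On minimizing curves in a Brownian potential*, arXiv:2503.12471, 2025.

[15] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[17] J. Yang, Y. Zhang and W. Yin, *An efficient TVL1 algorithm for deblurring multichannel images corrupted by impulsive noise*, SIAM J. Sci. Comput., vol. 31, pp. 2842–2865, 2009.
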